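# Sharp body order for bi-Lipschitz models built on Euclidean invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Sverdlov, Rosen and Dym showed that Lipschitz networks acting on the pairwise distances of a point cloud are not bi-Lipschitz with respect to the Procrustes Matching (PM) metric. A natural repair is to use invariants of triples, quadruples or $k$-tuples of points. We determine how large $k$ must be when these features are invariant to all rigid motions, including reflections. The question is governed by a metric $d_k$, which fixes one matching and then aligns every $k$ points separately.

For $n\ge\max\{6,d+2\}$ points in $\mathbb R^d$, $d\ge2$, we construct examples showing that the Hölder exponent of $d_k$ on bounded sets remains $2$ for all $2\le k\le d+1$. Hence no Lipschitz network on such features is bi-Lipschitz on the whole space, whereas $k=d+2$ suffices. For $k\ge d+2$ and $n\ge2d$, we prove that the distortion between $d_k$ and the bottleneck PM metric is $\sqrt{k/(k-d+\sqrt d)}$, up to absolute constants. In particular, at the threshold it has order $d^{1/4}$.

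## 1 Introduction

An invariant network for point sets often begins by computing rigid motion invariants of small groups of points, and then combines them in a permutation invariant way. The size of these groups is called the *body order* of the features. Body order two is enough for completeness, since the pairwise distances determine a point set up to a rigid motion.

Stability requires more. Sverdlov et al. (2025) compared the PM metric with the Hard-Gromov-Wasserstein (Hard-GW) metric, which measures differences between distance matrices. They proved that on bounded sets Hard-GW controls the square of PM, and no smaller power. They deduced that Lipschitz message passing on distances is never bi-Lipschitz for PM. They also built models which are bi-Lipschitz in the plane, and under a non-degeneracy assumption in higher dimension.

Their negative result concerns pairs. In this paper we find how far it extends to larger groups of points, and how much distortion remains once it stops applying.

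### 1.1 Main Results

We introduce metrics $d_2\le d_3\le\cdots$ which interpolate between a version of Hard-GW and the bottleneck version $d_\infty$ of PM. Two point sets are $\epsilon$-close in $d_k$ if, under a single matching, every $k$ points can be aligned to within $\epsilon$ by a rigid motion, with reflections allowed.

For $d\ge2$ and $n\ge\max\{6,2d\}$ points, we determine the distortion for every $k$. The implied constants are absolute.

| Body order | $\sup d_\infty/d_k$ |
|---|---|
| $2\le k\le d+1$ | $\infty$ |
| $d+2\le k\le d+2+\sqrt d$ | $\Theta(d^{1/4})$ |
| $k\ge d+2+\sqrt d$ | $\Theta\big(\sqrt{k/(k-d)}\big)$ |

The first row is Theorem 2.2, which also shows that the Hölder exponent is exactly $2$ throughout this range. The other two rows combine a quantitative Helly theorem for approximate congruence (Theorem 2.3) with a matching random construction (Theorem 2.4).

We then turn to models. A Lipschitz network on reflection invariant Lipschitz features of at most $d+1$ points cannot be bi-Lipschitz. This remains true if it also receives smooth reflection invariant features of arbitrarily many points (Corollary 3.1). With $d+2$ points there is a bi-Lipschitz model on the whole space (Theorem 4.1). In $\mathbb R^3$, therefore, five-point features are necessary and sufficient within this class.

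The lower bounds for models concern the whole space of point sets. For $d\le3$ the example in Theorem 2.2 has colliding points, while for $d\ge4$ its points stay uniformly separated. Orientation changes the answer for the metrics, as we show in Appendix A.

### 1.2 Related work

Completeness of point set models is studied by Hordan et al. (2023) and Delle Rose et al. (2023), and more recently by Dym et al. (2026) and Hordan et al. (2026). Widdowson and Kurlin (2023) give complete invariants which are upper Lipschitz. The closest work to ours is Sverdlov et al. (2025), which settles $k=2$.

For labelled points, the case $k=2$ belongs to the theory of nearisometries. There one has a square root bound in general, and a linear bound for sets far from a hyperplane (Alestalo et al., 2001; see also Arias-Castro et al., 2020). Our first example develops the idea of reflecting one part of a thin set, which appears for four planar points in Väisälä (2001, §4.8). We know of no earlier determination of the threshold or the distortion for $k>2$.

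Our upper bound uses ideas from subset selection. For $k$ at least a large multiple of $d$, bounded distortion can be obtained from spectral sparsification (Batson et al., 2012) and Step 1 of our proof. The difficult range is $k$ close to $d$. Factors like $k/(k-d)$ occur in volume sampling (Guruswami and Sinop, 2012). The random sample we use, and the determinant identity behind it, come from Dereziński et al. (2020a,b). Kassel and Lévy (2022) give related identities for random subspaces.

### 1.3 Definitions

A point set is a matrix $X\in\mathbb R^{d\times n}$ with columns $x_1,\dots,x_n$, which may repeat. We write $X_S$ for the columns indexed by $S\subseteq[n]$, and $\pi X=(x_{\pi(1)},\dots,x_{\pi(n)})$ for $\pi\in S_n$. The group of rigid motions, including reflections, is $E(d)$. Unmarked vector norms are Euclidean. The PM and Hard-GW metrics are
$$d_{\mathcal G}(X,Y)=\min_{\pi\in S_n,\ g\in E(d)}\|X-g\pi Y\|_F,\qquad d_{\mathcal D}(X,Y)=\min_{\pi\in S_n}\sum_{i,j}\big|\|x_i-x_j\|-\|y_{\pi(i)}-y_{\pi(j)}\|\big|.$$

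**Definition 1.1 (Bottleneck PM metric).** Set
$$\rho(X,Y)=\min_{g\in E(d)}\max_i\|x_i-gy_i\|,\qquad d_\infty(X,Y)=\min_{\pi\in S_n}\rho(X,\pi Y).$$

Thus $n^{-1/2}d_{\mathcal G}\le d_\infty\le d_{\mathcal G}$.

**Definition 1.2 (Stability).** An invariant function $\Phi$ is *lower Hölder with exponent $\alpha$* on a domain if, for some $c>0$, we have $\|\Phi(X)-\Phi(Y)\|\ge c\,d_{\mathcal G}(X,Y)^\alpha$ there. It is *bi-Lipschitz* if it is Lipschitz for $d_{\mathcal G}$ and lower Hölder with exponent $1$.

We use the following known result.

**Lemma 1.3 (Derksen, 2024, Theorem 3).** For $X,Y\in\mathbb R^{d\times n}$, let $e=\min_{R\in O(d)}\|X-RY\|_F$. Then
$$e\le\big\|\sqrt{X^TX}-\sqrt{Y^TY}\big\|_F\le\sqrt2\,e.$$

## 2 Geometric metrics of order $k$

**The $k$-body metric.** For $k\ge2$, define
$$\rho_k(X,Y)=\max_{|S|\le k}\rho(X_S,Y_S),\qquad d_k(X,Y)=\min_{\pi\in S_n}\rho_k(X,\pi Y).$$
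Clearly $d_k\le d_{k+1}\le d_\infty$. For two points, $\rho$ is half the difference of their distances. Hence $2d_2\le d_{\mathcal D}\le2n^2d_2$, and every $d_k$ is a metric on point sets modulo permutations and rigid motions.

**Nearly flat point sets.** Both of our constructions use points $(p_i,\epsilon v_i)\in\mathbb R^{d-\ell}\times\mathbb R^\ell$. We call $p_i$ the base points and $v_i$ the heights. The space of *affine dependencies* of the base points is
$$\mathcal K=\Big\{c\in\mathbb R^n:\ \sum_ic_i=0,\ \sum_ic_ip_i=0\Big\}.$$
Its orthogonal complement consists of the vectors $(f(p_i))_i$ with $f$ affine. To first order, the heights matter only modulo affine functions.

**Lemma 2.1.** For every affine $f:\mathbb R^{d-\ell}\to\mathbb R^\ell$ there are $g_\epsilon\in E(d)$ such that, for fixed $p,v$,
$$g_\epsilon(p,\epsilon v)=\big(p,\epsilon(v+f(p))\big)+O(\epsilon^2).$$

*Proof.* If $f(p)=Bp+b$, apply the rotation $\exp\left(\epsilon\begin{pmatrix}0&-B^T\\B&0\end{pmatrix}\right)$ and translate by $(0,\epsilon b)$. ∎

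### 2.1 The Hölder exponent up to order $d+1$

**Theorem 2.2.** Let $d\ge2$ and $n\ge\max\{6,d+2\}$. There are point sets $X^\epsilon,Y^\epsilon$ in the unit ball and constants $c,C>0$ such that, for all small $\epsilon>0$,
$$d_{\mathcal G}(X^\epsilon,Y^\epsilon)\ge c\epsilon,\qquad \rho_{d+1}(X^\epsilon,Y^\epsilon)\le C\epsilon^2.$$
Consequently, for $2\le k\le d+1$, the smallest $\alpha$ for which $d_{\mathcal G}^\alpha/d_k$ is bounded on point sets in the unit ball is $2$.

*Proof.* Put $a=\lfloor(d-2)/2\rfloor$ and $a'=d-2-a$. Let $A,A'\subset\mathbb R^{d-1}$ be the affine hulls of complementary faces of a $(d-1)$-simplex, of dimensions $a$ and $a'$. Any affine function on $A$ and any affine function on $A'$ have a common affine extension.

Partition $[n]=I\sqcup I'$ with $1\in I$, $n\in I'$, $|I|\ge\max\{3,a+2\}$ and $|I'|\ge\max\{3,a'+2\}$. Choose generic base points $p_i\in A$ for $i\in I$, and $p_i\in A'$ for $i\in I'$. Then any $a+1$ points of the first group are affinely independent, as are any $a'+1$ points of the second. Different pairs of distinct locations have different distances. Points coincide only within a flat of dimension zero. Rescale so that all $\|p_i\|<1$, and define
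$$h=e_1+2e_n,\qquad h'=e_1-2e_n,\qquad x_i^\epsilon=(p_i,\epsilon h_i),\qquad y_i^\epsilon=(p_i,\epsilon h_i').$$

**Small subsets are close.** Let $|S|\le d+1=a+a'+3$. If $|S\cap I'|\le a'+1$, then $h-h'=4e_n$ agrees on $S$ with an affine function vanishing on $A$. Lemma 2.1 gives $\rho(X_S^\epsilon,Y_S^\epsilon)=O(\epsilon^2)$. Otherwise $|S\cap I|\le a+1$, and $h+h'=2e_1$ agrees on $S$ with an affine function vanishing on $A'$. We reflect the last coordinate and apply the same lemma.

**The whole sets are far.** Suppose that $d_{\mathcal G}(X^\epsilon,Y^\epsilon)=o(\epsilon)$ along a sequence $\epsilon\to0$. Along a subsequence, $\rho(X^\epsilon,\pi Y^\epsilon)=o(\epsilon)$ for a fixed $\pi$. This permutation preserves the distances between base points, and hence their affine dependencies. For $c\in\mathcal K$ we get
$$\epsilon\,\big||c\cdot h|-|c\cdot\pi h'|\big|=\big|\|X^\epsilon c\|-\|(\pi Y^\epsilon)c\|\big|\le\|c\|_1\,\rho(X^\epsilon,\pi Y^\epsilon)=o(\epsilon).$$
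Two linear functionals with the same absolute value agree up to sign. So one of $\pi h'+h$ and $\pi h'-h$ is an affine function of the base points.

We claim that $p_{\pi(i)}=p_i$ for all $i$. For $d\ge3$ this holds because there are at least three locations and their distances are distinct. For $d=2$ the only alternative is that $\pi$ exchanges $I$ and $I'$. In that case the oscillations of $\pi h'$ and $h$ on $I$ are $2$ and $1$. This is impossible, since affine functions are constant on $I$.

It follows that on $I$ the vector $\pi h'+h$ equals $e_{\pi^{-1}(1)}+e_1$. It is nonzero and has at least $a+1$ zeros in $I$: there are $|I|-1$ zeros if $a\ge1$, and at least $|I|-2$ if $a=0$. So it is not affine. The same argument on $I'$ shows that $\pi h'-h$ is not affine, a contradiction.

The example gives $\alpha\ge2$. Conversely, Theorem 2.1 of Sverdlov et al. (2025) gives $d_{\mathcal G}^2\le(4n+2)d_{\mathcal D}$ in the unit ball, and $d_{\mathcal D}\le2n^2d_k$. ∎

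### 2.2 Bi-Lipschitz equivalence from order $d+2$

For $k\ge d+2$, write
$$\Gamma(d,k)=\sqrt{\frac{k}{k-d+\sqrt d}}.$$
We first bound the distortion by a multiple of $\Gamma(d,k)$, and then show that this bound is attained.

**Theorem 2.3.** There is an absolute constant $C$ such that, for all $d,n\ge1$, $k\ge d+2$ and $X,Y\in\mathbb R^{d\times n}$,
$$\rho(X,Y)\le C\,\Gamma(d,k)\,\rho_k(X,Y).$$
In particular, $d_k\le d_\infty\le C\,\Gamma(d,k)\,d_k$.

The proof bounds the squared alignment error by a sum of $d$ spectral terms. Helly's theorem bounds each term by $O(\rho_k^2)$. A random sample bounds the sum of roughly the first $k-2s$ terms by $O(k/s)\rho_k^2$. When $k$ is close to $d$, the two estimates balance at $s\approx\sqrt d$.

*Proof.* Translate so that $x_1=y_1=0$. Put $m=k-1\ge d+1$ and
$$\sigma(S)=\min_{R\in O(d)}\max_{i\in S}\|x_i-Ry_i\|,\qquad\sigma=\sigma([n]),\qquad\delta=\max_{|S|\le m}\sigma(S).$$
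For $|S|\le m$, an optimal rigid motion for $S\cup\{1\}$ has translation part of norm at most $\rho_k$. Thus $\delta\le2\rho_k$. Since $\rho\le\sigma$, it suffices to prove $\sigma\le C\,\Gamma(d,k)\,\delta$.

**Step 1: Passing to weighted least squares.** We find a probability vector $w$ such that
$$\sigma^2\le2\min_{R\in O(d)}\sum_iw_i\|x_i-Ry_i\|^2.\tag{1}$$
Consider $\sum_iw_i(\|x_i\|^2+\|y_i\|^2-2x_i^TBy_i)$, for $w$ in the simplex and $\|B\|_{\rm op}\le1$. It is affine in each variable, so it has a saddle point $(w,B)$, maximal in $w$ and minimal in $B$. The operator ball is the convex hull of $O(d)$. Hence the saddle value $v$ is the minimum in (1).

Write $B=\Sigma R$ with $0\preceq\Sigma\preceq I$ and $R\in O(d)$. For every $i$,
$$\begin{aligned}v&\ge\|x_i\|^2+\|y_i\|^2-2x_i^T\Sigma Ry_i\\&=\tfrac12(x_i-Ry_i)^T(I+\Sigma)(x_i-Ry_i)+\tfrac12(x_i+Ry_i)^T(I-\Sigma)(x_i+Ry_i)\\&\ge\tfrac12\|x_i-Ry_i\|^2.\end{aligned}$$
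This proves (1).

**Step 2: A spectral bound.** Let $\tilde X,\tilde Y$ have columns $\sqrt{w_i}\,x_i$ and $\sqrt{w_i}\,y_i$, and set
$$z_i=\binom{x_i}{y_i},\qquad Z=\binom{\tilde X}{\tilde Y},\qquad M=ZZ^T=\sum_iw_iz_iz_i^T,\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
Let $\lambda_1\ge\dots\ge\lambda_{2d}\ge0$ be the eigenvalues of $M$, with orthonormal eigenvectors $u_a$. Define
$$J_{ab}=u_a^TJu_b,\qquad q_a=\sum_{b\ge a}J_{ab}^2\lambda_b,\qquad Q_t=\sum_{a\le t}q_a.$$
The matrix $(J_{ab}^2)$ is symmetric and doubly stochastic. Hence $q_a\le\lambda_a$, and
$$\sum_{a,b>t}J_{ab}^2=2(d-t)+\sum_{a,b\le t}J_{ab}^2.$$
For $0\le t\le d$ it follows that
$$\sum_{b>t}\lambda_b\le\sum_{a\le t<b}J_{ab}^2\lambda_b+\lambda_{t+1}\sum_{a,b>t}J_{ab}^2\le2Q_t+2(d-t)\lambda_{t+1}.\tag{2}$$
Taking $t=d$ gives $Q_{2d}\le3Q_d$. We now show that
$$\sigma^2\le36\,Q_d.\tag{3}$$

Let $T$ and $D$ be the sum and the difference of $\sqrt{\tilde X^T\tilde X}$ and $\sqrt{\tilde Y^T\tilde Y}$. Then $-T\preceq D\preceq T$, $\ker T\subseteq\ker D$, and
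$$Z^TJZ=\tfrac12(TD+DT),\qquad Z^TZ=\tfrac12(T^2+D^2).$$
In an eigenbasis of $T$, with eigenvalues $\tau_i$, put $\Omega_{ij}=2D_{ij}/(\tau_i+\tau_j)$, reading $0/0$ as $0$. Then $\Omega$ is symmetric, vanishes on $\ker T$, and satisfies $T\Omega+\Omega T=2D$.

If $\Omega v=\omega v$ with $\omega\ne0$ and $v\ne0$, then $v^TDv=\omega\,v^TTv$ and $v^TTv>0$. So $\|\Omega\|_{\rm op}\le1$. Also $\|T\Omega\|_F^2\le2\|D\|_F^2$, because $\tau_i^2+\tau_j^2\le(\tau_i+\tau_j)^2$. Therefore
$$\|Z\Omega\|_F^2=\tfrac12\big(\|T\Omega\|_F^2+\|D\Omega\|_F^2\big)\le\tfrac32\|D\|_F^2.$$
Write $J=K_0+K_0^T$ with $K_0$ upper triangular in the basis $(u_a)$. Then $\|K_0Z\|_F^2\le Q_{2d}$, and
$$\|D\|_F^2=\operatorname{tr}(\Omega Z^TJZ)=2\langle Z\Omega,K_0Z\rangle\le\sqrt{6Q_{2d}}\,\|D\|_F.$$
Thus $\|D\|_F^2\le18Q_d$. Lemma 1.3 and (1) give (3).

**Step 3: Bounding each term.** We show that
$$q_a\le2\delta^2\quad\text{for every }a.\tag{4}$$
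Fix a unit vector $\theta\in\mathbb R^d$ and consider the convex sets
$$\{\eta\in\mathbb R^d:\ \|\eta\|\le1,\ |\theta\cdot x_i-\eta\cdot y_i|\le\delta\},\qquad i\in[n].$$
Any $d+1$ or fewer of them contain a common point $R^T\theta$, since $m\ge d+1$. By Helly's theorem all of them intersect. As $\theta$ was arbitrary, $\|Xc\|\le\|Yc\|+\delta\|c\|_1$ for all $c\in\mathbb R^n$. The same holds with $X$ and $Y$ exchanged. Since $\sum_i\sqrt{w_i}|c_i|\le\|c\|$, we obtain
$$|c^TZ^TJZc|=\big|\|\tilde Xc\|^2-\|\tilde Yc\|^2\big|\le\sqrt2\,\delta\,\|c\|\,\|Zc\|.$$

If $\lambda_a=0$ then $q_a=0$. Otherwise take the orthonormal vectors $Z^Tu_b/\sqrt{\lambda_b}$, for $b\ge a$ with $\lambda_b>0$. On their span $\|Zc\|\le\sqrt{\lambda_a}\|c\|$, so the compression of $Z^TJZ$ has operator norm at most $\delta\sqrt{2\lambda_a}$. Its entries are $\sqrt{\lambda_b\lambda_{b'}}J_{bb'}$, and its first row has squared norm $\lambda_aq_a$. This proves (4).

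**Step 4: Bounding many terms together.** For $s,\mu>0$, put
$$\gamma_a=\frac{\lambda_a}{\lambda_a+\mu},\qquad r(\mu)=\sum_a\log_2(1+\gamma_a).$$
We prove that
$$\sum_a\gamma_aq_a\le\frac{6m}{s}\Big(\delta^2+e^s2^{r(\mu)-m}\sigma^2\Big).\tag{5}$$

**Step 4(a): The sample.** Let $N_i$ be independent Poisson variables with means $sw_i$, and write $\mathbb E_0$ for their expectation. Put
$$N=\sum_iN_i,\qquad H=\frac1{s\mu}\sum_iN_iz_iz_i^T,\qquad\hat P=(I+H)^{-1}H,\qquad P=(\mu I+M)^{-1}M.$$
For any matrix $B$, the function $\det(I+HB)$ is affine in each $N_i$, because $z_iz_i^TB$ has rank at most one. Hence
$$\mathbb E_0\det(I+HB)=\det(I+MB/\mu).$$
From now on, $\mathbb E$ refers to the law with density $\det(I+H)/\det(I+M/\mu)$ relative to the Poisson law. The identity $(I+H)(I+\hat PB)=I+H(I+B)$ gives
$$\mathbb E\det(I+\hat PB)=\det(I+PB).$$
Compare the terms of degrees one and two in $B$, and polarize the latter. For all fixed $A,B$, this yields
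$$\mathbb E\hat P=P,\qquad\mathbb E\operatorname{tr}(\hat PA\hat PB)=\operatorname{tr}(PAPB)+\operatorname{Cov}\big(\operatorname{tr}\hat PA,\operatorname{tr}\hat PB\big).\tag{6}$$
Reweighting the Poisson law by $e^{-s}2^N$ doubles its means, so we also have
$$\mathbb E\,2^N=e^s\,\frac{\det(I+2M/\mu)}{\det(I+M/\mu)}=e^s2^{r(\mu)}.$$

**Step 4(b): Aligning the sample.** Let $\xi=\min_{R\in O(d)}\sum_iN_i\|x_i-Ry_i\|^2$. If $N\le m$, then $\xi\le m\delta^2$. If $N>m$, then $\xi\le N\sigma^2\le m2^{N-m}\sigma^2$. Thus
$$\mathbb E\xi\le m\Big(\delta^2+e^s2^{r(\mu)-m}\sigma^2\Big).\tag{7}$$
For a minimizing $R$, define the random matrix
$$K=\begin{pmatrix}I&-R\\R^T&-I\end{pmatrix}.$$
Its symmetric part is always $J$, and $\|Kz_i\|^2=2\|x_i-Ry_i\|^2$. Hence
$$\beta:=\mathbb E\|KH^{1/2}\|_F^2=\frac{2\,\mathbb E\xi}{s\mu}.$$
Taking the symmetric part does not increase the Frobenius norm. Since $\hat P\preceq I$ and $\hat P\preceq H$,
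$$\operatorname{tr}(\hat PJ\hat PJ)\le\|\hat P^{1/2}K\hat P^{1/2}\|_F^2\le\|KH^{1/2}\|_F^2.$$
By (6),
$$\operatorname{tr}(PJPJ)+\operatorname{Var}(\operatorname{tr}\hat PJ)\le\beta.\tag{8}$$

**Step 4(c): A test matrix.** Let $\Theta$ be the symmetric matrix with entries $J_{ab}\min\{\lambda_a,\lambda_b\}$ in the basis $(u_a)$. Put
$$U=\operatorname{tr}(PJP\Theta)=\sum_{a,b}\gamma_a\gamma_bJ_{ab}^2\min\{\lambda_a,\lambda_b\},\qquad V=\operatorname{tr}\big(P\Theta(I-P)\Theta\big).$$
Since $(1-\gamma_b)\lambda_b=\mu\gamma_b$, we have $V\le\mu U$. Let $\hat V=\|(I-\hat P)^{1/2}\Theta\hat P^{1/2}\|_F^2$. By (6),
$$\mathbb E\hat V+\operatorname{Var}(\operatorname{tr}\hat P\Theta)=V.$$
The matrix $\hat P\Theta\hat P$ is symmetric, and $\hat P=H^{1/2}\hat P^{1/2}(I-\hat P)^{1/2}$. Therefore
$$\operatorname{tr}(\hat PJ\hat P\Theta)=\operatorname{tr}(K\hat P\Theta\hat P)\le\|KH^{1/2}\|_F\,\hat V^{1/2}.$$
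Apply (6) with $A=J$ and $B=\Theta$. Cauchy–Schwarz and (8) give
$$U\le\sqrt\beta\Big(\sqrt{\mathbb E\hat V}+\sqrt{\operatorname{Var}(\operatorname{tr}\hat P\Theta)}\Big)\le\sqrt{2\beta V}\le\sqrt{2\beta\mu U}.$$
So $U\le2\beta\mu$. Finally, $\gamma_b(\lambda_b+\mu)=\lambda_b$, and hence
$$\sum_a\gamma_aq_a\le U+\mu\operatorname{tr}(PJPJ)\le3\beta\mu=\frac{6\,\mathbb E\xi}s.$$
Together with (7), this proves (5).

**Step 5: Choosing the parameters.** Set
$$s=\max\Big\{\frac{m-d}2,\ 40\sqrt d\Big\},\qquad r=m-2s\le d,\qquad W=\frac ms\big(\delta^2+(e/4)^s\sigma^2\big).$$
The right side of (5) is at most $6W$ whenever $r(\mu)\le r$. We claim that
$$Q_d\le180W+4(d-r)\delta^2.\tag{9}$$
If $r\le0$, this follows from (4). If $\operatorname{rank}M\le r$, then $r(\mu)\le r$ for every $\mu$, and we let $\mu\to0$ in (5).

Otherwise, by continuity, there is $\mu$ with $r(\mu)=r$. Let $t$ be the number of eigenvalues that are at least $\mu/9$. Then $\gamma_a\ge1/10$ for $a\le t$, so $Q_t\le60W$. If $d-t\le2(d-r)$, applying (4) to any remaining terms proves (9).

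In the remaining case, $r-t>(d-t)/2>0$. Using $\log_2(1+\gamma_a)\le\min\{1,3\lambda_a/(2\mu)\}$, we get
$$\sum_{b>t}\lambda_b\ge\frac{2\mu}3(r-t)\ge\frac\mu3(d-t)\ge3(d-t)\lambda_{t+1}.$$
Comparison with (2) gives $(d-t)\lambda_{t+1}\le2Q_t$. Thus $Q_d\le Q_t+(d-t)\lambda_{t+1}\le180W$, which proves (9).

Either $d-r=0$, or $s=40\sqrt d$ and $d-r\le2s$. In both cases $d-r\le3200\,m/s$. By (3) and (9), for an absolute constant $C_1$,
$$\sigma^2\le C_1\frac ms\delta^2+6480\,\frac ms(e/4)^s\sigma^2.$$
We have $m\le d+2s\le s^2$, and $6480\,s(e/4)^s<1/2$ for $s\ge40$. The last term can therefore be absorbed on the left. Finally, $k-d+\sqrt d\le3s$, so $m/s\le3\Gamma(d,k)^2$. This completes the proof. ∎

The next theorem shows that $\Gamma(d,k)$ cannot be improved, even if $d_\infty$ is replaced by the smaller metric $n^{-1/2}d_{\mathcal G}$.

**Theorem 2.4.** There is an absolute constant $c>0$ such that, for all $d\ge2$, $k\ge d+2$ and $n\ge2d$, some $X,Y\in\mathbb R^{d\times n}$ satisfy
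$$d_\infty(X,Y)\ge n^{-1/2}d_{\mathcal G}(X,Y)\ge c\,\Gamma(d,k)\,d_k(X,Y)>0.$$

We use the theorem of Kashin (1977): there is an absolute constant $C$ such that every $\mathbb R^n$ has a subspace of dimension $\lfloor3n/4\rfloor$ on which $\|x\|_2\le Cn^{-1/2}\|x\|_1$.

*Proof.* If $d<16$ or $k>2d$, then $\Gamma(d,k)\le2$. Take $X=0$ and divide the points of $Y$ as evenly as possible between $\pm e_1$. Then $d_k=1$ and $d_{\mathcal G}^2\ge8n/9$, which suffices.

Now let $d\ge16$ and $k\le2d$, and first take $n=2d$. Put $\ell=\lceil\sqrt d\rceil$ and $u=k-d+\sqrt d$.

**Step 1: Base points.** Since $d+\ell\le\lfloor3n/4\rfloor$, Kashin's subspace contains a subspace $\mathcal K\perp\mathbf 1$ of dimension $d+\ell-1$. Complete $\mathbf 1$ to a basis of $\mathcal K^\perp$. The added vectors are the coordinate rows of points $p_1,\dots,p_n\in\mathbb R^{d-\ell}$ whose space of affine dependencies is $\mathcal K$.

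Perturb the points slightly, so that they are in general position and their pairwise distances are distinct. The space $\mathcal K$ varies continuously, so it still satisfies Kashin's inequality with an absolute constant $C_0$.

Suppose $L\in\mathbb R^{\ell\times n}$ has rows in $\mathcal K$ and columns $L_i$. For a uniformly random $\zeta\in\{\pm1\}^\ell$, the triangle inequality in $L^2$ gives
$$\|L\|_F=\big(\mathbb E\|L^T\zeta\|_2^2\big)^{1/2}\le\frac{C_0}{\sqrt n}\big(\mathbb E\|L^T\zeta\|_1^2\big)^{1/2}\le\frac{C_0}{\sqrt n}\sum_i\|L_i\|.\tag{10}$$

**Step 2: Heights.** For $|S|=k$, let $\mathcal K_S$ consist of the vectors of $\mathcal K$ supported on $S$. By general position, $\dim\mathcal K_S=k-d+\ell-1\le u$. Let $\Pi$ and $\Pi_S$ be the orthogonal projections onto $\mathcal K$ and $\mathcal K_S$. There is $V\in\mathbb R^{\ell\times n}$ with
$$\|V\Pi\|_F\ge\tfrac12\sqrt{\ell n},\qquad\|V\Pi_S\|_F\le4\sqrt{\ell u}\quad\text{for all }|S|=k.\tag{11}$$

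Indeed, take independent standard Gaussian entries. Then $\|V\Pi\|_F^2$ is chi-squared with at least $\ell d\ge64$ degrees of freedom. By Chebyshev's inequality, the first condition fails with probability at most $1/8$. By Gaussian concentration, $\|V\Pi_S\|_F>\sqrt{\ell u}+2\sqrt n$ has probability at most $e^{-2n}$. There are at most $2^n$ sets $S$, and $n\le2\ell u$. So (11) holds with positive probability.

Let $v_i$ be the columns of $V$, and set $x_i=(p_i,0)$ and $y_i=(p_i,\epsilon v_i)$.

**Step 3: Comparing the distances.** Fix $|S|=k$. By duality for the distance to a subspace,
$$\min_{f\text{ affine}}\max_{i\in S}\|v_i-f(p_i)\|=\max\Big\{\langle L,V\rangle:\ \text{rows of }L\text{ in }\mathcal K_S,\ \sum_i\|L_i\|\le1\Big\}.$$
For these $L$ we have $\langle L,V\rangle=\langle L,V\Pi_S\rangle$. By (10), (11) and Lemma 2.1,
$$d_k(X,Y)\le4C_0\,\epsilon\sqrt{\ell u/n}+O(\epsilon^2).$$

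The base distances are distinct, so every matching other than the identity has cost bounded away from zero as $\epsilon\to0$. For any rigid motion $g$, the last $\ell$ rows of $gX$ lie in $\mathcal K^\perp$. Hence, for small $\epsilon$,
$$d_{\mathcal G}(X,Y)\ge\epsilon\|V\Pi\|_F\ge\tfrac12\epsilon\sqrt{\ell n}.$$
For small enough $\epsilon$, the ratio $n^{-1/2}d_{\mathcal G}/d_k$ is therefore at least $\sqrt{n/u}/(9C_0)\ge\Gamma(d,k)/(9C_0)$.

For $n>2d$, repeat each pair $(x_i,y_i)$ at least $\lfloor n/(2d)\rfloor$ times. The upper bound on $d_k$ is unchanged. A matching of vanishing cost can only permute identical copies, so the lower bound on $n^{-1/2}d_{\mathcal G}$ loses at most a factor $\sqrt2$. ∎

## 3 $k$-Body Geometric Models and bi-Lipschitzness

A *$k$-body model* is a permutation invariant function of the form
$$\Phi(X)=F\big((f_S(X_S))_{|S|\le k}\big),$$
where each $f_S$ is $E(d)$-invariant, and the $f_S$ and $F$ are locally Lipschitz maps between finite dimensional normed spaces. We place no other restriction on $F$. It may perform message passing of any order and depth. The Lipschitz 1-WL geometric models of Sverdlov et al. (2025) are $2$-body models.

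**Corollary 3.1.** Let $d\ge2$, $n\ge\max\{6,d+2\}$ and $k\le d+1$. No $k$-body model is lower Hölder with an exponent below $2$ on point sets in the unit ball. This remains true if $F$ also receives finitely many $E(d)$-invariant $C^2$ functions of all $n$ points.

*Proof.* Take the point sets of Theorem 2.2. By invariance and local Lipschitzness, $f_S(X_S^\epsilon)-f_S(Y_S^\epsilon)=O(\epsilon^2)$ for $|S|\le k$.

If $f$ is an invariant $C^2$ function of all the points, reflection of the last coordinate shows that $f(X^\epsilon)$ and $f(Y^\epsilon)$ are even in $\epsilon$. They agree at $\epsilon=0$, so their difference is also $O(\epsilon^2)$.

Thus $\Phi(X^\epsilon)-\Phi(Y^\epsilon)=O(\epsilon^2)$, while $d_{\mathcal G}(X^\epsilon,Y^\epsilon)\ge c\epsilon$. ∎

The treatment of smooth features follows an observation of Cahill et al. (2024): differentiable invariants degenerate at points with a nontrivial stabilizer. The corollary does not conflict with the bi-Lipschitz planar model of Sverdlov et al. That model uses oriented features, as well as distances to the centroid, which are non-smooth functions of all the points.

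Above the threshold we obtain a quantitative restriction.

**Corollary 3.2.** Let $d\ge2$, $k\ge d+2$ and $n\ge2d$, and let $\Phi$ be a $k$-body model. Suppose each $f_S$ is $1$-Lipschitz for the maximal displacement of a point, and $F$ is $L$-Lipschitz for the maximum of the feature norms. If $\|\Phi(X)-\Phi(Y)\|\ge d_\infty(X,Y)$ for all $X,Y$, then $L\ge c\,\Gamma(d,k)$.

*Proof.* Invariance gives $\|\Phi(X)-\Phi(Y)\|\le L\,d_k(X,Y)$. Apply Theorem 2.4. ∎

This bounds the Lipschitz constant of the network $F$ that follows the features. The composition $\Phi$ may have a smaller Lipschitz constant than $L$.

## 4 A bi-Lipschitz point set model of minimal body order

We now check that the threshold is attained by a model with one round of aggregation. The construction uses anchor tuples, as in Hordan et al. (2023), Widdowson and Kurlin (2023) and Sverdlov et al. (2025).

For a $(d+2)$-tuple $U$, let $\bar U$ be its centered version, and put $f(U)=\sqrt{\bar U^T\bar U}$. Let $\psi$ and $\phi$ be maps from multisets of fixed size to vectors which are bi-Lipschitz for the bottleneck matching distance. Sorted linear projections provide such maps (Balan et al., 2022). Define
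$$h_{\mathbf i}=\psi\{\!\!\{f(x_{i_0},\dots,x_{i_d},x_j):j\in[n]\}\!\!\},\qquad\Phi(X)=\phi\{\!\!\{h_{\mathbf i}:\mathbf i\in[n]^{d+1}\}\!\!\}.$$

**Theorem 4.1.** For all $d,n$, the function $\Phi$ is a $(d+2)$-body model which is bi-Lipschitz on $\mathbb R^{d\times n}$, with constants depending on $d,n,\psi,\phi$.

*Proof.* The upper bound follows from Lemma 1.3 and invariance.

For the lower bound, let $\mathbf i$ list the vertices of a simplex of maximal volume, among simplices with vertices in $X$ which span its affine hull. Repeat a vertex if necessary. By Cramer's rule, all barycentric coordinates of every $x_j$ have absolute value at most $1$.

Let $\eta=C\|\Phi(X)-\Phi(Y)\|$, for a large enough $C=C(d,n,\psi,\phi)$. The lower Lipschitz bounds for $\phi$ and $\psi$, together with Lemma 1.3, provide a tuple $\mathbf i'$, a permutation $\pi$ and rigid motions $g_j$ such that, for all $a$ and $j$,
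$$\|g_jx_{i_a}-y_{i'_a}\|\le\eta,\qquad\|g_jx_j-y_{\pi(j)}\|\le\eta.$$
The affine map $g_j-g_1$ has norm at most $2\eta$ at each vertex, and hence at most $2(d+1)\eta$ at $x_j$. Therefore $\|g_1x_j-y_{\pi(j)}\|\le(2d+3)\eta$ for every $j$. ∎

This model needs no non-degeneracy assumption, but it evaluates $n^{d+2}$ tuples. We do not claim that its constants match Theorem 2.3. Finding an efficient model that does so is left open.

## Appendix A: From all rigid motions to proper rigid motions

Define $d_k^+$ and $d_\infty^+$ as before, allowing only orientation preserving motions. The threshold drops by one, but distortion bounded independently of $d$ and $n$ now requires body order exponential in $d$.

**Proposition A.1.** Let $d\ge2$.

1. For $k\le d$, the distance $d_k^+$ between a point set and its mirror image is zero.
2. For every $n$, we have $d_\infty^+\le(4d+1)\,d_{d+1}^+$.
3. For some $n$, there are $X,Y\in\mathbb R^{d\times n}$ with $d_\infty^+(X,Y)\ge1/4$ and $d_k^+(X,Y)\le\sqrt{8\log(4k)/d}$ for all $k$.

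*Proof.* (1) Any $d$ points are fixed by a reflection.

(2) Fix an optimal matching and let $\eta=d_{d+1}^+(X,Y)$. Let $B$ index a simplex of maximal volume with vertices in $X$, of dimension $\min\{d-1,\dim\operatorname{aff}X\}$. Choose proper motions $g_j$, with linear parts $R_j$, such that $\|g_jx_i-y_i\|\le\eta$ for $i\in B\cup\{j\}$.

Write $x_j=\bar x_j+h$, where $\bar x_j$ is the orthogonal projection onto the affine hull of the simplex. Maximality bounds the barycentric coordinates of $\bar x_j$ by $1$ in absolute value. Hence $\|g_j\bar x_j-g_1\bar x_j\|\le2d\eta$.

If $h\ne0$, the simplex spans a hyperplane, and maximality shows that all its altitudes are at least $\|h\|$. Since $R_1^TR_j\in SO(d)$, the largest singular value of $R_j-R_1$ has multiplicity at least two. It is therefore attained at a unit vector parallel to the hyperplane. This vector has the form $\sum_{b\in B}c_bx_b$, with $\sum_bc_b=0$ and $|c_b|\le1/\|h\|$. So $\|R_j-R_1\|_{\rm op}\le2d\eta/\|h\|$. In all cases, $\|g_1x_j-y_j\|\le(4d+1)\eta$.

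(3) Take a maximal $1/2$-separated subset of the unit sphere, and form $X$ by repeating its $j$-th point $j$ times. Let $Y$ be a mirror image of $X$.

Suppose $\|x_i-gx_{\pi(i)}\|<1/4$ for all $i$, with $g$ improper. Separation and the distinct multiplicities force $x_{\pi(i)}=x_i$. The linear part of $g$ has a unit eigenvector $u$ with eigenvalue $-1$, so $u\cdot(x-gx)$ equals $2u\cdot x$ plus a constant. This function varies by at least $2$ on $X$, a contradiction. Thus $d_\infty^+(X,Y)\ge1/4$.

For a uniformly random unit vector $v$, we have $\Pr(|v\cdot x_i|>t)\le2e^{-dt^2/2}$. Given any $k$ points of $X$, some $v$ therefore satisfies $|v\cdot x_i|\le\sqrt{2\log(4k)/d}$ on all of them. Undoing the mirror reflection and then reflecting in $v^\perp$ is a proper motion. It aligns these points to within twice this bound. ∎
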